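# Two additional variables make a rational integer quadratic program separable

Claude

*Autonomous unpublished manuscript*

**Abstract** Mixed integer quadratic programs with rational Hessians are considered. If the continuous part of the Hessian is invertible or absent, the objective can be made separable by a linear transformation which preserves the integrality constraints, together with two additional continuous variables. The transformation is found in deterministic polynomial time and gives the least possible number of concave terms. One additional variable is not always enough. If the continuous part is singular then max{2, r} variables suffice, where r is an explicit difference of ranks, and at least r are necessary. Deciding whether no additional variable is needed is NP-hard under randomised reductions, even for three integer variables.

**Keywords** Mixed integer programming · Quadratic programming · Unimodular transformation · Separable programming · Computational complexity

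## 1 Introduction

This paper examines how far the bilinear terms of a mixed integer quadratic program (MIQP) can be removed by a linear transformation which leaves the integrality constraints intact. The question comes from Newby and Ali [1], who use such transformations to reduce the number of terms that a branch-and-bound algorithm must replace by the envelopes of McCormick [2]. Their transformations separate the continuous variables, but up to $n_d^2-n_d$ bilinear terms in the $n_d$ integer variables remain.

Any quadratic form can be diagonalised by a general change of variables. Polynomial time decompositions suited to MIQP are given by Del Pia [3,4]. These do not preserve the integer lattice, so an MIQP in standard form needs up to $n$ new variables and equations to express them. Alternatively, the Hessian can be written as a diagonal matrix plus a matrix of rank $k$, which costs $k$ new variables. In fixed coordinates this generically requires $k\ge n-\sqrt{2n}$, by the dimension count of Ledermann [5]. Minimising the rank of a semidefinite remainder is NP-hard [6]. For continuous problems, Wang and Jiang [7] show that one additional variable allows almost every pair of forms to be diagonalised simultaneously.

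The closest earlier result for lattices is due to Sloane, Vaishampayan and Costa [8]; see also [9]. They show that every positive definite matrix is a *limit* of multiples of matrices unimodularly congruent to matrices $I+vv^T$. Conway and Sloane [10] embed any positive definite integral lattice in a unimodular lattice with at most three more dimensions, but an embedding does not supply a change of integer variables. The recognition of positive definite lattices with an orthogonal or orthonormal basis is studied in [11,12].

We prove an exact result which holds for every signature. Every rational symmetric matrix is unimodularly congruent to a diagonal matrix plus a matrix of rank at most two. The congruence is computed in deterministic polynomial time, without factoring. The number of additional variables therefore falls from order $n$ to two, and we show that two is best possible. Rationality is essential: there are only countably many unimodular matrices, so the bound $n-\sqrt{2n}$ survives all of them for almost every real Hessian.

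We also show that it is NP-hard, under randomised reductions, to decide whether the additional variables can be avoided altogether. This holds even for three variables and a single bilinear term. All the results concern the structure of the transformed problem, and no claim is made about solution times in practice.

Sect. 2 describes the transformation and the separable problem. Sects. 3 and 4 treat Hessians whose continuous part is invertible and singular respectively. The hardness result is proved in Sect. 5, and Sect. 6 contains the conclusions.

## 2 The linear transformation and the separable problem

The problem of interest is

$$\min_x\ \tfrac12x^THx+g^Tx\quad\text{s.t.}\quad x\in\mathcal X,\quad x\in\mathbb R^{n_c}\times\mathbb Z^{n_d},\tag{1}$$

where $\mathcal X$ is a polyhedron and $H$ is a rational symmetric matrix of order $n=n_c+n_d$. As in [1], write

$$H=\begin{bmatrix}H_{cc}&H_{cd}\\H_{cd}^T&H_{dd}\end{bmatrix},\qquad V=\begin{bmatrix}U_{cc}&U_{cd}\\0&U_{dd}\end{bmatrix}.$$

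We call $V$ *admissible* if $U_{cc}$ is invertible and $U_{dd}$ is unimodular. The substitution $x=Vy$ then maps $\mathbb R^{n_c}\times\mathbb Z^{n_d}$ onto itself. Suppose that

$$V^THV=\operatorname{diag}(d_1,\dots,d_n)+\sum_{j=1}^k\lambda_ja_ja_j^T.\tag{2}$$

Problem (1) is then equivalent to the separable problem

$$\begin{aligned}\min_{y,s}\quad&\tfrac12\sum_{i=1}^nd_iy_i^2+\tfrac12\sum_{j=1}^k\lambda_js_j^2+g^TVy\\ \text{s.t.}\quad&Vy\in\mathcal X,\quad s_j=a_j^Ty\quad(j=1,\dots,k),\\&y\in\mathbb R^{n_c}\times\mathbb Z^{n_d},\quad s\in\mathbb R^k.\end{aligned}\tag{3}$$

Let $\kappa(H)$ be the least $k$ for which (2) has a real solution with $V$ admissible. Let $\nu(H)$ be the number of negative eigenvalues of $H$. At least $\nu(H)$ of the coefficients $d_i,\lambda_j$ must be negative, so (3) has at least $\nu(H)$ concave terms.

We write $\ell^2$ for the matrix $\ell\ell^T$ and $Q[v]$ for $v^TQv$. An integer vector is *primitive* if its entries have greatest common divisor one. The $p$-adic integers are denoted by $\mathbb Z_p$, and the ring of rationals with odd denominator by $\mathbb Z_{(2)}$. The exponent of 2 in a rational number $x$ is $\operatorname{ord}x$. Gaussian elimination and Hermite normal forms take polynomial time [13] and are used without further comment.

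## 3 Construction used when $H_{cc}$ is invertible

This section includes the case $n_c=0$. Following [1], choose $U_{cd}=-H_{cc}^{-1}H_{cd}U_{dd}$. Then $V^THV$ is block diagonal with blocks

$$U_{cc}^TH_{cc}U_{cc}\quad\text{and}\quad U_{dd}^T\left(H_{dd}-H_{cd}^TH_{cc}^{-1}H_{cd}\right)U_{dd}.\tag{4}$$

A rational $U_{cc}$ diagonalises the first block. The following theorem deals with the second.

**Theorem 3.1** *Given a rational symmetric matrix $Q$ of order $m$, one can find in deterministic polynomial time rational numbers $d_i$ and vectors $\ell_i\in\mathbb Z^m$ such that*

$$Q=\sum_{i=1}^{m+2}d_i\ell_i^2,$$

*the vectors $\ell_1,\dots,\ell_m$ form a basis of $\mathbb Z^m$, and exactly $\nu(Q)$ of the $d_i$ are negative.*

The proof has three stages. We first subtract two squares to remove an obstruction at the prime 2. We then complete squares so that the vectors obtained, with one of those subtracted, generate $\mathbb Z^m$. Finally we exchange the vectors two at a time until they contain a basis.

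### 3.1 Small coprime values

The Chinese remainder theorem would meet the coprimality conditions that arise, but with numbers too large for repeated use. We use a sieve instead.

**Lemma 3.2** *Let $F,G$ be nonzero integer polynomials in $t_1,\dots,t_m$, of degrees at most 2 and 5. Let $N$ be a positive odd integer, no prime factor of which divides all the coefficients of $F$. One can find in polynomial time $t\in\mathbb Z^m$ with*

$$\gcd(F(t),N)=1,\qquad G(t)\neq0,\qquad1\le t_i\le(2+\log N)^C,$$

*where $C$ is an absolute constant.*

*Proof* We fix the variables one at a time, preserving the hypotheses. The condition on $F$ excludes at most two residues of $t_1$ modulo each prime $p\mid N$. The condition on $G$ excludes at most five integers.

The fundamental lemma of sieve theory [14, Theorem 2.5] gives absolute constants $u\ge1$ and $c>0$ with the following property. For all large $z$, if at most two residue classes are deleted modulo each odd prime $p<z$, then at least $cz^u/\log^2z$ integers in $[1,z^u]$ remain. The primes $p\ge z$ dividing $N$ delete at most $4z^{u-1}\log N$ more. If $z$ is a large constant multiple of $(2+\log N)^2$, more than five integers survive.

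We can therefore try $t_1=1,2,\dots$ in turn, testing each value by substitution and a gcd computation. □

### 3.2 The prime 2

A symmetric matrix over $\mathbb Z_{(2)}$ will be called *$K$-diagonal* if $2^K$ divides every off-diagonal entry and no diagonal entry. Such a matrix is nonsingular, because the diagonal term in its determinant has smaller order than every other term.

**Lemma 3.3** *Given a nonsingular integer symmetric matrix $Q$, one can find in polynomial time a unimodular $U$, nonzero integer vectors $a,a'$, rationals $\lambda,\lambda'\ge0$ and a polynomially bounded $K$ such that*

$$Q_1=U^TQU-\lambda a^2-\lambda'a'^2$$

*is $K$-diagonal and $\nu(Q_1)=\nu(Q)$. If $\det Q$ is odd then $\lambda'=0$.*

*Proof* We start from the classical 2-adic block form [15, Chap. 15], [16]. Perform symmetric elimination, pivoting on a diagonal entry whose order is least among all remaining entries. If there is no such entry, pivot on a principal $2\times2$ block containing an entry of least order. All multipliers lie in $\mathbb Z_{(2)}$. The result has $1\times1$ blocks and blocks

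$$2^j\begin{bmatrix}2\alpha&\beta\\\beta&2\gamma\end{bmatrix},\qquad j\ge0,\quad\alpha,\gamma\in\mathbb Z_{(2)},\quad\operatorname{ord}\beta=0.$$

Divide the $2\times2$ blocks into two classes according to the parity of $j$. Let $B_1,\dots,B_s$ be one class, with exponents $j_1\le\dots\le j_s$, and put

$$c=\sum_{i=1}^s2^{(j_i-j_1)/2}e_{2i-1}.$$

We claim that for every unit $u$ of $\mathbb Z_{(2)}$ the matrix

$$\operatorname{diag}(B_1,\dots,B_s)-2^{j_1}u\,c^2\tag{5}$$

is brought to nonsingular diagonal form by a unit triangular matrix over $\mathbb Z_{(2)}$.

Dividing by $2^{j_1}$, we may assume that $j_1=0$. The first two leading minors are $2\alpha-u$ and $\delta=2\gamma(2\alpha-u)-\beta^2$. Both are units, so the first two variables can be eliminated over $\mathbb Z_{(2)}$. Let $\hat c$ be $c$ without its first two entries. The Schur complement is

$$\operatorname{diag}(B_2,\dots,B_s)-\left(u+2\gamma u^2/\delta\right)\hat c^{\,2}.$$

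The coefficient in brackets is a unit, so this again has the form (5). The claim follows by induction.

The two classes involve disjoint variables. Subtract one square for each, with coefficient zero if the class is empty, and let $\lambda'$ belong to the class with $j$ odd. That class is empty when $\det Q$ is odd. Take $u=1/M$, where $M$ is an odd integer of polynomial length, large enough that the subtraction does not change the inertia.

The perturbed matrix has entries in $\mathbb Z_{(2)}$. It is diagonalised by a product $S$ of permutation matrices and two unit triangular matrices over $\mathbb Z_{(2)}$. Choose $K$ larger than the orders of the resulting diagonal entries. Replace each non-integer entry of the triangular factors by an integer in $[0,2^K)$ congruent to it modulo $2^K$. This gives a unimodular $U\equiv S\pmod{2^K}$, which makes the perturbed matrix $K$-diagonal. Finally, clear denominators in the two transformed vectors. □

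### 3.3 Completing squares

Choosing pivots with coprime values is a classical device in the theory of integral forms. Here the pivots must also be small and adapted to a given vector $a$.

**Lemma 3.4** *Let $Q$ be $K$-diagonal of order $m\ge3$, and let $a\in\mathbb Z^m$ be nonzero. In time polynomial in $K$ and the size of $Q$ and $a$, one can write $Q=\sum_{i=1}^md_i\ell_i^2$, with nonzero rationals $d_i$ and integer vectors $\ell_i$, so that*

*(a) $\det(\ell_1,\dots,\ell_m)$ is odd;*

*(b) $\ell_1,\dots,\ell_m,a$ generate $\mathbb Z^m$.*

*Proof* We use recursion on $m$. We also allow $m=1$, which is trivial, and $m=2$ provided that $Q^{-1}[a]\ne0$.

Let $m\ge2$. The form $Q$ does not vanish identically on the hyperplane $a^Tv=0$. For $m\ge3$ this follows from nonsingularity. For $m=2$ it follows from $Q[(-a_2,a_1)^T]=\det Q\cdot Q^{-1}[a]$.

Let $\bar Q$ be a rational multiple of $Q$ with coprime integer entries. Put

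$$\Phi(v)=Q^{-1}[a]\,Q[v]-(a^Tv)^2.$$

This form is nonzero, since $a\ne0$ and $Q$ has rank at least two. Let $\mathcal A$ be the set of vectors $(1,2^Kt_2,\dots,2^Kt_m)^T$ with $t_i\in\mathbb Z$. On $\mathcal A$, a nonzero homogeneous polynomial is a nonzero polynomial in $t$, and no odd prime divides all the coefficients of $\bar Q[v]$.

*Choice of pivot.* Apply Lemma 3.2 three times.

1. Choose $v_0\in\mathcal A$ with $(a^Tv_0)\,Q[v_0]\,\Phi(v_0)\ne0$.
2. Choose $v_1\in\mathcal A$ so that $\bar Q[v_0]$ and $\bar Q[v_1]$ have no common odd prime factor and $\bar Q[w]\neq0$, where $w=(a^Tv_1)v_0-(a^Tv_0)v_1$. Here $\bar Q[w]$ is a nonzero form in $v_1$, because the linear map $v_1\mapsto w$ is onto the hyperplane above.
3. Choose $v=v_0+t(v_1-v_0)\in\mathcal A$ so that $\bar Q[v]$ and $\bar Q[w]$ have no common odd prime factor and $Q[v]\Phi(v)\ne0$. The values at $t=0$ and $t=1$ show that Lemma 3.2 applies.

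We have

$$w=\big(a^T(v_1-v_0)\big)v-(a^Tv)(v_1-v_0).$$

Hence a prime dividing both $a^Tv$ and $\bar Q[v]$ divides $\bar Q[w]$, and so it equals 2.

Let $\ell_1$ be a primitive vector parallel to $Qv$. Then $\ell_1^Tv$ divides $\bar Q[v]$. Since $Qv\equiv Q_{11}e_1\pmod{2^K}$, we have $\ell_1\equiv e_1\pmod2$. Therefore

$$\ell_1^Tv\text{ is odd},\qquad\gcd(\ell_1^Tv,a^Tv)=1.\tag{6}$$

*Recursion.* Define

$$Q^*=Q-\frac{(Qv)^2}{Q[v]},\qquad a^*=(\ell_1^Tv)a-(a^Tv)\ell_1,\qquad\Lambda=\{x\in\mathbb Z^m:x^Tv=0\}.$$

Then $Q^*v=0$ and $a^*\in\Lambda$. The first entry of $v$ is 1, so deleting the first coordinate identifies $\Lambda$ with $\mathbb Z^{m-1}$. Let $\hat Q$ and $\hat a$ be obtained from $Q^*$ and $a^*$ by this deletion.

The matrix $\hat Q$ is $K$-diagonal, since $\operatorname{ord}Q[v]<K$ and $\operatorname{ord}(Qv)_i\ge K$ for $i\ge2$. From $Q^*Q^{-1}a^*=a^*$ we obtain

$$\hat Q^{-1}[\hat a]=Q^{-1}[a^*]=(\ell_1^Tv)^2\,\Phi(v)/Q[v]\ne0.$$

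The recursion therefore applies. It gives $Q^*=\sum_{i\ge2}d_i\ell_i^2$, where $\ell_2,\dots,\ell_m$ generate a subgroup of odd index in $\Lambda$, and generate $\Lambda$ together with $a^*$. The map $x\mapsto x^Tv$ identifies $\mathbb Z^m/\Lambda$ with $\mathbb Z$, so (a) and (b) follow from (6).

*Size.* Let $\sigma$ bound $m$, $K$ and the lengths of the entries of the initial $\bar Q$ and $a$. Suppose that the pivots chosen so far have entries of at most $\tau\ge\sigma$ bits. The current matrix is a Schur complement in $W^TQW$, where $W$ is the identity with its first columns replaced by the pivots, padded with zeros.

The entries of the current $\bar Q$ thus have $O(m\tau)$ bits. Each step has added $O(m\tau)$ bits to the entries of $a$. By Lemma 3.2 the next pivot has entries of $K+O(\log(m\tau))$ bits. This is at most $\tau$ when $\tau$ is a large constant multiple of $\sigma$. All the numbers therefore have polynomial length. □

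### 3.4 Exchanging pairs of squares

**Lemma 3.5** *In Lemma 3.4 one can also arrange, in polynomial time, that $\ell_1,\dots,\ell_{m-1}$ are part of a basis of $\mathbb Z^m$.*

*Proof* Orthogonality in this proof refers to the form $x^TQ^{-1}y$. A basis $\ell_1,\dots,\ell_m$ of $\mathbb Q^m$ gives a decomposition $Q=\sum d_i\ell_i^2$ exactly when it is orthogonal, and then $d_i=1/Q^{-1}[\ell_i]$.

Start with the basis from Lemma 3.4 and call all its vectors *active*. We describe an exchange which replaces two active vectors by one active vector and one *fixed* vector. It preserves orthogonality, (a), (b) and the following property:

(c) the fixed vectors are part of a basis of $\mathbb Z^m$.

*The exchange.* Let $\ell,\ell'$ be active and let $\Pi$ be the lattice of integer points in their plane. Let $\Omega$ be the group generated by $a$ and the other $m-2$ vectors. By (b), $\mathbb Z^m=\Omega+\Pi$. Let $\bar a$ be the orthogonal projection of $a$ onto the plane. Projecting shows that $\Omega\cap\Pi\subseteq\mathbb Z\bar a$.

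If $\bar a=0$ then $\mathbb Z^m=\Omega\oplus\mathbb Z\ell\oplus\mathbb Z\ell'$, and we simply declare $\ell$ fixed.

Otherwise, Cramer's rule shows that $\det(\ell_1,\dots,\ell_m)\,\bar a$ lies in $\Omega\cap\Pi$. Write this vector as $\gamma z$, with $z$ primitive and $\gamma$ a positive integer. Then

$$\gamma z\in\Omega,\qquad\Omega\cap\Pi\subseteq\mathbb Zz.\tag{7}$$

Complete $z$ to a basis $z,b_0$ of $\Pi$. Let $\beta$ be a multiple of the bilinear form on $\Pi$ whose matrix in this basis has coprime integer entries. For an integer $t$, to be chosen, put

$$b=b_0+tz,\qquad h=\frac{\beta(b,b)z-\beta(b,z)b}{\gcd(\beta(b,b),\beta(b,z))}=\mu z-\mu'b.$$

The vectors $b,h$ are orthogonal and, when $\mu\neq0$, generate a subgroup of index $|\mu|$ in $\Pi$. We choose $t$ so that $\gcd(\mu,2\gamma)=1$.

By (a), the vectors $\ell,\ell'$ generate a subgroup of odd index in $\Pi$. So one of them, say $\ell=\alpha b_0+\alpha'z$, has $\alpha$ odd. Put $e=\operatorname{ord}\beta(\ell,\ell)$. Since $\beta(\ell,\ell')=0$ and the index is odd, $2^e$ divides $\beta(\ell,x)$ for all $x\in\Pi$.

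Take $t=t_0+2^{e+1}s$, where $0\le t_0<2^{e+1}$ and $\alpha t_0\equiv\alpha'\pmod{2^{e+1}}$. Then $\alpha b-\ell\in2^{e+1}\Pi$. It follows that $\operatorname{ord}\beta(b,b)=e\le\operatorname{ord}\beta(b,z)$, so $\mu$ is odd. No odd prime divides all the coefficients of $\beta(b,b)$ as a polynomial in $s$. Lemma 3.2 therefore gives $s$ for which $\beta(b,b)$, and hence $\mu$, is coprime to the odd part of $\gamma$.

Replace $\ell,\ell'$ by $b,h$ and declare $b$ fixed. Property (a) holds because $\mu$ is odd. The group generated by $\Omega,b,h$ contains $b$, $\gamma z$ and $\mu z$. It therefore contains $\Pi$, which gives (b). By (7), the homomorphism $\Pi\to\mathbb Z$ with $z\mapsto0$ and $b\mapsto1$ extends to a homomorphism on $\mathbb Z^m$ which vanishes on $\Omega$. Its kernel is a complement of $\mathbb Zb$ containing the earlier fixed vectors, which gives (c).

*Order of the exchanges.* An exchange may multiply the lengths of the numbers by a constant, so a chain of $m-1$ exchanges would be too costly. We use a knockout tournament instead. In each round the active vectors are paired, with at most one left over, and each pair is exchanged once. After $\lceil\log_2m\rceil$ rounds one active vector remains.

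Let $P$ be a nonzero integer matrix proportional to $Q^{-1}$, of polynomial size. Let $\tau$ bound $m$ and the lengths of the entries of $P$, of $a$ and of the vectors at the start of a round. The vector $z$ is parallel to

$$P[\ell'](a^TP\ell)\,\ell+P[\ell](a^TP\ell')\,\ell',$$

so its entries have $O(\tau)$ bits. Reducing $b_0$ modulo $z$ gives $\|b_0\|\le\|z\|+\|\ell\|\|\ell'\|$ in the Euclidean norm. Also $e=O(\tau)$.

The other vectors enter only through $\gamma$. If their entries currently have at most $\tau'\ge\tau$ bits, then $\log\gamma=O(m\tau')$ and $s$ has $O(\log(m\tau'))$ bits. Thus the entries of $b$ and $h$ have $O(\tau+\log(m\tau'))$ bits. By induction through the round, all lengths stay below $c\tau$ for an absolute constant $c$. The whole tournament multiplies the lengths by at most $c^{\lceil\log_2m\rceil}=m^{O(1)}$. □

*Proof of Theorem 3.1* The statement is invariant under unimodular congruence and positive scaling. Splitting off the kernel, we may assume that $Q$ is integral and nonsingular. If $m\le2$, rational diagonalisation writes $Q$ using only the last two squares.

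Let $m\ge3$. Apply Lemma 3.3, and then Lemmas 3.4 and 3.5 to $Q_1$ and $a$. This gives

$$U^TQU=\sum_{i=1}^md_i\ell_i^2+\lambda a^2+\lambda'a'^2,$$

with exactly $\nu(Q)$ negative coefficients. The quotient of $\mathbb Z^m$ by $\ell_1,\dots,\ell_{m-1}$ is isomorphic to $\mathbb Z$. By (b), the images $p,q$ of $\ell_m,a$ in it are coprime.

Choose integers $x,y$ with $xp+yq=1$ and $\theta=\lambda x^2+d_my^2\ne0$. At most two solutions of the equation fail the second condition. We have the identity

$$d_m\ell_m^2+\lambda a^2=\frac{d_m\lambda}{\theta}(x\ell_m+ya)^2+\frac1\theta(d_my\,\ell_m-\lambda x\,a)^2.\tag{8}$$

The vector $x\ell_m+ya$ completes $\ell_1,\dots,\ell_{m-1}$ to a basis. Identity (8) is a change of variables of determinant $-\theta$ in a binary form, so it preserves the number of negative coefficients. Clearing denominators in its last vector completes the proof. □

Algorithm 1 collects the steps.

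---

**Algorithm 1** Computation of $U_{dd}$ for the separable problem

i. Set $Q=H_{dd}-H_{cd}^TH_{cc}^{-1}H_{cd}$. If $Q$ has rank at most two, return $U_{dd}=I$. Otherwise split off its kernel and clear denominators.

ii. Subtract two squares to obtain a $K$-diagonal matrix $Q_1$ (Lemma 3.3).

iii. Complete squares in $Q_1$ (Lemma 3.4) and mark all the vectors active.

iv. While more than one vector is active, pair the active vectors and exchange each pair (Lemma 3.5).

v. Apply (8) to the last active vector.

vi. Restore the kernel coordinates and express the basis in the original coordinates, as the columns of a matrix $L$. Return $U_{dd}=L^{-T}$.

---

With this $U_{dd}$ in (4) we obtain problem (3) with $k=2$ and exactly $\nu(H)$ concave terms. In particular, a convex problem becomes a separable convex problem.

### 3.5 The need for the second variable

**Theorem 3.6** *Let $n_c=0$ and $x^THx=2(x_1x_2+x_3x_4)+4(x_5x_6+x_7x_8)$. Then $\kappa(H)=2$.*

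*Proof* The matrix $H$, and hence every $G=U^THU$ with $U$ unimodular, has even diagonal and rank 4 modulo 2. For integer $x$ it also satisfies

$$Gx\equiv0\ (\mathrm{mod}\ 2)\ \Rightarrow\ G[x]\equiv0\ (\mathrm{mod}\ 4),\qquad Gx\equiv0\ (\mathrm{mod}\ 4)\ \Rightarrow\ x\equiv0\ (\mathrm{mod}\ 2).\tag{9}$$

Suppose that $G=\Delta+\lambda a^2$ with $\Delta$ diagonal. Some principal $4\times4$ submatrix of $G$ is nonsingular modulo 2, so its Pfaffian modulo 2 is nonzero. After renumbering, $G_{12}G_{34}$ is odd. Since $G_{12}G_{34}=G_{13}G_{24}=G_{14}G_{23}$, all six of these entries are odd.

Scale $a$ so that $a_1=1$. Then $\lambda=G_{12}G_{13}/G_{23}$ is a unit of $\mathbb Z_{(2)}$, and $a_j=G_{1j}/\lambda\in\mathbb Z_{(2)}$ for $j>1$. Let $S$ be the set of $j$ for which $a_j$ is a unit. Modulo 2, the submatrix of $G$ indexed by $S$ is the all-ones matrix minus the identity. Its rank is at least $|S|-1$, so $|S|\le5$.

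Take distinct $i,j\notin S$. Columns $i$ and $j$ of $G$ are even. By (9), 4 divides $G_{ii}$ and $G_{jj}$, and hence $\Delta_{ii}$ and $\Delta_{jj}$. Let $x$ be primitive, supported on $\{i,j\}$, with $a^Tx=0$. Then $Gx=\Delta x\equiv0\pmod4$, contradicting (9). So $\kappa(H)\ge2$, and Theorem 3.1 gives equality. □

In the pure integer case the prime 2 is the only reason for the second variable.

**Corollary 3.7** *Let $n_c=0$ and let $H$ be integral and nonsingular. Then $\kappa(H)\le1$ if and only if, for some $T\in GL_n(\mathbb Z_2)$, the matrix $T^THT$ is diagonal plus a matrix of rank at most one over the 2-adic numbers. This holds whenever $\det H$ is odd.*

*Proof* Both conditions hold if $n\le2$, so let $n\ge3$. Suppose that $U^THU=\Delta+E$ with $E=\lambda a^2$ real. If $a$ has at least three nonzero entries, the relations $E_{ii}=E_{ij}E_{ik}/E_{jk}$ show that $E$ is rational. Otherwise there is at most one bilinear term, and $E$ can be chosen rational. This proves necessity.

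Conversely, let $T^T(H-\lambda a^2)T$ be diagonal over the 2-adic numbers. At most one diagonal entry is zero. If one is, a small change in $\lambda$ makes the matrix nonsingular, and pivoting on the other $n-1$ entries diagonalises it again over $\mathbb Z_2$. We may therefore assume that it is nonsingular, and that $\det T=1$.

Approximate $T$ by a matrix in $SL_n(\mathbb Z)$, which is dense in $SL_n(\mathbb Z_2)$. Approximate $\lambda$ and $a$ by rational data with $a\ne0$. After scaling by a power of 2 the resulting matrix is $K$-diagonal for some $K$. The proof of Theorem 3.1 now applies with $\lambda'=0$. The last assertion follows from Lemma 3.3. □

## 4 Construction used when $H_{cc}$ is singular

When $H_{cc}$ is singular, some products of a continuous and an integer variable may survive every admissible transformation. They are counted by

$$r=\operatorname{rank}\begin{bmatrix}H_{cc}&H_{cd}\end{bmatrix}-\operatorname{rank}H_{cc},$$

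which is zero when $H_{cc}$ is invertible. Each of these products costs one additional variable, but it can also absorb one of the two extra squares in Theorem 3.1.

**Theorem 4.1** *For every rational symmetric $H$,*

$$r\le\kappa(H)\le\max\{2,r\}.$$

*A rational solution of (2), with $V$ admissible, $k=\max\{2,r\}$ and exactly $\nu(H)$ negative coefficients, can be found in deterministic polynomial time.*

*Proof* Let $\Theta=V^THV$ satisfy (2). We have $\Theta_{cc}=U_{cc}^TH_{cc}U_{cc}$ and $[\Theta_{cc}\ \ \Theta_{cd}]=U_{cc}^T[H_{cc}\ \ H_{cd}]V$. So $\Theta$ and $H$ have the same value of $r$. The diagonal matrix in (2) does not contribute to $\Theta_{cd}$, and hence $r\le\operatorname{rank}\Theta_{cd}\le k$.

For the upper bound, diagonalise $H_{cc}$ and complete the square in each continuous variable with a nonzero diagonal entry. Call these variables $w$. The matrix coupling the other continuous variables to the integer variables has rank $r$. Unimodular column operations and rational row operations reduce it to $I_r$ bordered by zeros. The quadratic form becomes

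$$C[w]+2\sum_{i=1}^ru_iz_i+q(z,\xi).\tag{10}$$

Here $C$ is diagonal, the $u_i$ are continuous, $z\in\mathbb Z^r$ and $\xi\in\mathbb Z^{n_d-r}$. Any remaining continuous variables do not appear.

Let $\tilde q$ be any rational quadratic form with $\tilde q(0,\xi)=q(0,\xi)$. Then $\tilde q-q=2\sum_iz_i\phi_i(z,\xi)$ for some rational linear forms $\phi_i$. The admissible substitution $u_i\mapsto u_i+\phi_i$ replaces $q$ by $\tilde q$ in (10). The choice $\tilde q(z,\xi)=q(0,\xi)$ shows that

$$\nu(H)=\nu(C)+r+\nu(q(0,\cdot)).\tag{11}$$

By Theorem 3.1, after a unimodular change of $\xi$ we have

$$q(0,\xi)=\sum_id_i\xi_i^2+\lambda_1(a_1^T\xi)^2+\lambda_2(a_2^T\xi)^2,$$

with $a_1,a_2$ integral. Put $s=\min\{2,r\}$ and choose

$$\tilde q=\sum_{i\le r}z_i^2+\sum_id_i\xi_i^2+\sum_{j\le s}\lambda_j(z_j+a_j^T\xi)^2+\sum_{s<j\le2}\lambda_j(a_j^T\xi)^2.$$

Now write $2u_iz_i+z_i^2=(u_i+z_i)^2-u_i^2$. For $j\le s$, use $z_j+a_j^T\xi$ as an integer variable in place of $z_j$, which is a unimodular change.

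Every term is now a multiple of the square of one variable, apart from the $r$ terms $(u_i+z_i)^2$ and the last $2-s$ terms of $\tilde q$. Hence $k=r+2-s=\max\{2,r\}$. The number of negative coefficients is the right-hand side of (11). □

Thus $\kappa(H)=r$ whenever $r\ge2$. In that case problem (3) attains the least number of additional variables and the least number of concave terms simultaneously.

## 5 Complexity results

We now show that recognising the Hessians with $\kappa(H)=0$ is hard.

**Theorem 5.1** *There is a randomised polynomial time algorithm which, given a graph $\Gamma$, produces a form*

$$f=\alpha x_1^2+2\beta x_1x_2+\gamma x_2^2-x_3^2,\qquad\alpha,\beta,\gamma\in\mathbb Z,$$

*with the following properties. If $\Gamma$ is not 3-colourable, no unimodular transformation diagonalises $f$. If $\Gamma$ is 3-colourable, such a transformation exists with probability at least $1/2$. Consequently, unless $\mathrm{NP}=\mathrm{RP}$, no polynomial time algorithm decides whether $\kappa(H)=0$, even for $n_c=0$ and $n_d=3$.*

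The proof uses two classical results.

- Two indefinite ternary integer matrices with the same odd cube-free determinant are unimodularly congruent if they are congruent over $\mathbb R$ and over every $\mathbb Z_p$ [15, Chap. 15, Theorem 21].
- Call a partition of the vertices of a graph *even* if each vertex has an even number of neighbours in its own part. By Gallai's theorem, every graph has an even partition into two possibly empty parts [17, Problem 5.17]. One is found by solving the equations $\sum_{j\sim i}(1+x_i+x_j)=0$ over $\mathbb F_2$.

We write $(x\mid p)$ for the Legendre symbol.

### 5.1 The construction

Let $\Gamma$ have $m$ vertices. We may assume that $m$ is large. Add $3m$ isolated vertices and put $N=4m$.

Choose distinct primes $q_1,\dots,q_N\equiv1\pmod8$, one for each vertex. Let $G$ be the graph on the same vertices in which $i\sim j$ when $(q_i\mid q_j)=-1$. This relation is symmetric by quadratic reciprocity. For each edge $e$ of $\Gamma$ choose a prime $p_e\equiv1\pmod8$ with

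$$(p_e\mid q_i)=-1\ \text{ for }i\in e,\qquad(p_e\mid q_i)=1\ \text{ for }i\notin e.\tag{12}$$

These primes are necessarily distinct. Put $P=\prod q_i$ and $R=\prod p_e$. Let $P=P_1P_2$ be the factorisation given by an even partition of $G$ into two parts.

Choose $s$ so that $P_1+P_2s^2$ is a non-residue modulo every $p_e$. At least $(p_e-3)/2$ residues modulo $p_e$ are suitable, so $s$ is found by random trials and the Chinese remainder theorem. Define

$$f=P_1x_1^2+P_2(sx_1+Rx_2)^2-x_3^2.$$

**Lemma 5.2** *The form $f$ is unimodularly diagonalisable if and only if $\Gamma$ has a proper 3-colouring whose classes form an even partition of $G$.*

*Proof* The determinant of $f$ is $-PR^2$, and $f$ has rank two modulo each prime $p\mid PR$. For any form with these properties, let $\varepsilon_p$ be the Legendre symbol of the determinant of its nonsingular binary part modulo $p$. Diagonalising over $\mathbb Z_p$ shows that two such forms are congruent over $\mathbb Z_p$ exactly when their symbols $\varepsilon_p$ agree. The choices of $P_1,P_2$ and $s$ give

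$$\varepsilon_{q_i}(f)=(P/q_i\mid q_i),\qquad\varepsilon_{p_e}(f)=-1.$$

A diagonal form with the same determinant and ranks has entries $\pm P(C_c)R_c^2$ for $c=1,2,3$. Here $C_1,C_2,C_3$ partition the vertices, $P(C)=\prod_{i\in C}q_i$ and $R_1R_2R_3=R$.

If $i\in C_c$, the symbol of this form at $q_i$ is $(P/P(C_c)\mid q_i)$. It equals $\varepsilon_{q_i}(f)$ exactly when $i$ has an even number of $G$-neighbours in $C_c$. If $p_e\mid R_c$, the symbol at $p_e$ is $(-1)^{|e\setminus C_c|}$. It equals $-1$ exactly when $C_c$ contains precisely one end of $e$. This proves necessity.

Conversely, take such a colouring. Put each $p_e$ into the factor $R_c$ belonging to one of the ends of $e$, and use the signs $+,+,-$. The diagonal form is congruent to $f$ over $\mathbb R$ and over $\mathbb Z_p$ for $p\mid PR$. At the other odd primes both forms have the same unit determinant, so they are congruent there. Over $\mathbb Z_2$ both are congruent to $\operatorname{diag}(1,1,-1)$, since integers congruent to 1 modulo 8 are 2-adic squares. The determinant is odd and cube-free, so the forms are unimodularly congruent. □

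### 5.2 Choice of the primes

Let $X=2^{N^3}$. For $j\le N^2$, let $\mathcal P_j$ be the set of primes congruent to 1 modulo 8 in $(X^j,2X^j]$. By the prime number theorem for progressions [18], $|\mathcal P_j|$ has order $X^j/\log X^j$. Choose the $q_i$ independently and uniformly from the sets $\mathcal P_i$. This is done by random trials and an exact primality test [19].

Let $i<j\le N^2$, and let $q\in\mathcal P_i$ and $p\in\mathcal P_j$ be independent and uniform. For any real functions $\varphi,\psi$ bounded by 1 in absolute value,

$$\big|\mathbb E\,\varphi(q)\psi(p)(p\mid q)\big|\le X^{-1/3}.\tag{13}$$

To prove this, apply the Cauchy–Schwarz inequality in $p$ and extend the sum to all integers in $(X^j,2X^j]$. The Pólya–Vinogradov inequality [18] bounds the sum of a non-principal character modulo $M$ over an interval by $O(\sqrt M\log M)$. Apply it with $M=qq'$ for $q\neq q'$. The square of the left-hand side of (13) is then at most

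$$\frac1{|\mathcal P_j|}\left(\frac{X^j}{|\mathcal P_i|}+O(X^i\log X^i)\right)=O(N^{10}/X),$$

which gives (13).

Consider a nonempty product of distinct symbols $(q_j\mid q_i)$ with $i<j$. Condition on all the primes except the two in one factor. By (13), the expectation of the product is at most $X^{-1/3}$ in absolute value. Fourier inversion now shows that the distribution of $G$ is within $2^{N^2}X^{-1/3}=o(1)$ of the uniform distribution in total variation.

Next let $p$ be uniform in $\mathcal P_{N^2}$, and let $S$ be a nonempty set of vertices. Condition on all but one of the primes indexed by $S$, and take $\varphi$ to be the sign of the inner expectation below. Then (13) gives

$$\mathbb E_{q_1,\dots,q_N}\Big|\mathbb E_p\prod_{i\in S}(p\mid q_i)\Big|\le X^{-1/3}.$$

With probability $1-o(1)$, the sum over $S$ of these absolute values is at most $1/2$. In that event every sign pattern $((p\mid q_i))_i$ occurs for at least a fraction $2^{-N-1}$ of $\mathcal P_{N^2}$.

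To find $p_e$, choose a uniform residue modulo $8P$ which is 1 modulo 8 and has the pattern (12). Lift it uniformly to a positive integer below the least multiple of $8P$ exceeding $2X^{N^2}$. Since $8P\le X^{N^2}$, there are $O(2^{-N}X^{N^2})$ possible outcomes. The outcome is therefore prime with probability at least a constant times $N^{-5}$.

Polynomially many trials thus complete all the random choices with probability $1-o(1)$. If they do not, output $2x_1^2+2x_1x_2+13x_2^2-x_3^2$. This form has determinant $-25$, rank two modulo 5 and $\varepsilon_5=-1$, so it is not diagonalisable.

### 5.3 Extending a colouring

*Proof of Theorem 5.1* If $\Gamma$ is not 3-colourable, the claim follows from Lemma 5.2. Otherwise fix a proper colouring of its $m$ original vertices. Let $\mathcal F$ be the set of extensions which give each colour to exactly $m$ of the added vertices. By Lemma 5.2 and Sect. 5.2, it is enough to show that some $\chi\in\mathcal F$ is even with probability $1-o(1)$ when $G$ is uniformly random. We use the second moment method, which is applied to partitions with degree parity conditions in [20].

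Regard graphs as vectors over $\mathbb F_2$. Let $W_\chi$ be spanned by the stars joining a vertex to the rest of its colour class. Its elements are the unions of one cut from the complete graph on each class, and its dimension is $N-3$. The colouring $\chi$ is even exactly when $G$ is orthogonal to $W_\chi$. If $Z$ counts the even members of $\mathcal F$, it follows that

$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}=\frac1{|\mathcal F|^2}\sum_{\chi,\chi'\in\mathcal F}|W_\chi\cap W_{\chi'}|.$$

A nonempty cut of a complete graph is connected and spanning. Hence an element of $W_\chi\cap W_{\chi'}$ can have edges in a class of $\chi$ only if that class lies inside a class of $\chi'$. The two classes then contain the same added vertices.

For a random pair $\chi,\chi'$, this happens to exactly one class with probability at most $9/\binom{3m}m$, and the intersection then has at most $2^{2m}$ elements. It happens to more than one class with probability at most $6/|\mathcal F|$, and the intersection always has at most $2^{4m}$ elements. Therefore

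$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}\le1+\frac{9\cdot4^m}{\binom{3m}m}+\frac{6\cdot16^m}{|\mathcal F|}=1+o(1),$$

because $\binom{3m}m=(27/4)^{m-o(m)}$ and $|\mathcal F|=27^{m-o(m)}$. Chebyshev's inequality gives $Z>0$ with probability $1-o(1)$. The final assertion of the theorem follows from the NP-completeness of 3-colourability. □

## 6 Conclusions

For a rational Hessian whose continuous part is invertible or absent, an admissible transformation and two additional variables remove every bilinear term. This takes deterministic polynomial time and creates no unnecessary concave terms. The second variable is sometimes needed. For a general rational Hessian the number required lies between $r$ and $\max\{2,r\}$. The exact number cannot be computed in polynomial time unless NP = RP, because the value zero is already hard to recognise with three variables.

The entries of the transformation have polynomial length but may be large. Simple bounds also become general linear constraints, so the relaxations of the separable problem need not be tighter than those of the original. The trade-off between the number of additional variables and the ranges of the transformed variables is left open. So are the complexity of the 2-adic condition in Corollary 3.7 and the existence of a deterministic reduction in Theorem 5.1.
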